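# CONSISTENCY THEORY FOR COGNITIVE DIAGNOSIS WITHOUT A Q-MATRIX: WHEN FOUR EXAMINEES PER CLASS, OR $O(\log K)$ IN TOTAL, SUFFICE AT ANY ITEM QUALITY

Claude

*Autonomous unpublished manuscript*

Nonparametric cognitive diagnosis is meant for classrooms, but its consistency theory for general models needs a correct Q-matrix and a growing sample. In this article, the sample is fixed and only the test grows. The Q-matrix, the item parameters, and the model of each item are unknown. The tests considered have a *frame*: a family of q-vectors that covers the attributes, each carried by a positive fraction of items whose success probabilities are separated from one another. Other items may be DINA items, DINO items, or arbitrary monotone items within a member of the frame. If the frame satisfies a simple combinatorial condition, four examinees in each proficiency class suffice to recover all attribute profiles consistently, up to the names of the attributes. Item quality affects the required test length but not the sample size, and single-attribute items are not required. If the condition fails, no finite sample suffices at every item quality. If it holds, items require boundedly many attributes, and all mastery combinations on small attribute sets are well represented, then $O(\log K)$ examinees in total suffice for $K$ attributes. The estimator uses an exhaustive search, and no computational efficiency is claimed.

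Key words: cognitive diagnosis, Q-matrix, general DCM, nonparametric classification, small samples, incidental parameters, identifiability.

## 1. Introduction

Cognitive diagnosis describes an examinee by the attributes that he or she has mastered. A Q-matrix records which attributes each item requires, and a diagnostic classification model (DCM) turns mastery into success probabilities. A single classroom rarely supplies enough data to estimate these probabilities. The nonparametric classification (NPC) method (Chiu & Douglas, 2013) and the general NPC (GNPC) method (Chiu, Sun, & Bian, 2018) were developed for this situation.

The theory for general DCMs does not yet cover it. Wang and Douglas (2015) proved the NPC method consistent, given a correct Q-matrix and success probabilities on prescribed sides of $1/2$. Chiu and Köhn (2019) treated the GNPC method under general DCMs. They assumed a correct Q-matrix, a consistent initial classification, and more examinees than items. Ma, de la Torre, and Xu (2023) used calibration data. Cui, Liu, and Xu (2025) removed the need for initial estimates and calibration, for a growing sample and a known Q-matrix with many single-attribute items. Gu and Xu (2023) allowed an unknown Q-matrix, again with a growing sample. Identifiability results for unknown Q-matrices concern an infinite population (Fang, Liu, & Ying, 2019; Lin & Xu, 2026; Xu & Shang, 2018).

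Chiu and Köhn (2019) closed with the report that, in informal simulations with small samples, the GNPC method tolerated many errors in the Q-matrix. This raises the question of whether a class of fixed size needs a Q-matrix at all. Each item brings new parameters and only $N$ responses, so the item parameters and q-vectors are incidental in the sense of Neyman and Scott (1948). They cannot be estimated consistently. One might also expect weaker items to demand more examinees, however long the test.

In this article, the question is answered for tests that have a frame (Section 2.2). These include mixtures of DINA items, DINO items, and monotone G-DINA items with separated success probabilities, provided that the last kind, which includes single-attribute items, covers the attributes. The answer depends on whether the frame contains a *locked triple*: three attributes such that every member of the frame containing either of the first two contains all three. Profiles are always recovered up to the names of the attributes.

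1. Without a locked triple, four examinees in each proficiency class suffice for consistency at every positive item quality (Theorem 1). Two per class suffice in two important special cases.
2. Without a locked triple, $O(\log K)$ examinees in total suffice at every positive item quality, provided that items require at most $d$ attributes and each mastery combination on $2d$ attributes is held by a fixed fraction of the examinees (Theorem 2). Almost all proficiency classes may then be empty.
3. With a locked triple, no finite sample suffices at every item quality, even if each attribute has a positive fraction of single-attribute items (Theorem 3).

Several ideas are borrowed. Fang et al. (2019) described items by the partitions that they induce, and Ma, Ouyang, and Xu (2023) recovered attributes from a partial order on latent classes. Vidal, Ma, and Sastry (2005) studied unions of subspaces through vanishing polynomials. Repeated observations give access to higher moments of a mixture, as in Vandermeulen and Scott (2019). The first step of Theorem 1 resembles the covariance-difference clustering of Bunea et al. (2020). The main new tools are Lemmas 2 and 4. They construct vanishing polynomials that use each class, or each examinee, only once, so that a fixed sample can estimate their averages without bias.

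## 2. Review of Technical Key Concepts

### 2.1. Cognitive Diagnosis and Diagnostic Classification Models

Examinee $i=1,\dots,N$ has a fixed unknown profile $\alpha_i\in\{0,1\}^K$, and profiles are ordered coordinatewise. The $N\times K$ matrix $A$ of profiles is called the *classroom*. The set of masters of attribute $k$ is $M_k=\{i:\alpha_{ik}=1\}$. Examinees with the same profile form a proficiency class. Two classrooms are *equivalent* if they differ by a permutation of columns.

Item $j=1,\dots,J$ has the response function $S_j(\alpha)=P(Y_{ij}=1\mid\alpha_i=\alpha)$. It is *monotone* if $\alpha\le\beta$ implies $S_j(\alpha)\le S_j(\beta)$. A q-vector is identified with the set $q$ of required attributes. Under the G-DINA model (de la Torre, 2011), $S_j$ is an arbitrary function of the restriction $\alpha|_q$. DINA items (Junker & Sijtsma, 2001) and DINO items (Templin & Henson, 2006) have the response functions
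$$g+(1-s-g)\prod_{k\in q}\alpha_k\qquad\text{and}\qquad g+(1-s-g)\Big(1-\prod_{k\in q}(1-\alpha_k)\Big),$$
with $0\le g\le1-s\le1$. An item is identified with its vector of success probabilities,
$$\theta_j=(S_j(\alpha_1),\dots,S_j(\alpha_N))\in[0,1]^N .$$

Examinees who agree on the attributes in $q$ form a *$q$-cell*. Let $V_q\subseteq\mathbb R^N$ be the space of vectors that are constant on every $q$-cell. If all mastery combinations on $q\cup r$ occur in the classroom, then
$$\dim V_q=2^{|q|},\qquad V_q\cap V_r=V_{q\cap r},\qquad V_q\subseteq V_r\iff q\subseteq r. \tag{1}$$

### 2.2. The Frame and the Quality of a Test

An *$\varepsilon$-differentiating $q$-item* is a monotone item that depends only on $\alpha|_q$ and whose $2^{|q|}$ success probabilities are pairwise at least $\varepsilon$ apart. Assumption 1 of Cui et al. (2025) imposes such a separation on every item. Here it is needed only for a fraction of them.

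A *frame* is a family $\mathcal Q$ of nonempty attribute sets, none contained in another, whose union is the set of all attributes. The members with at least two attributes form the subfamily $\mathcal Q_2$. Let $X\subseteq[0,1]^N$ be the compact set consisting of

- all monotone items that depend only on the attributes in some member of $\mathcal Q$, and
- all DINA and DINO items, with any q-vector.

An *item distribution with frame $\mathcal Q$ and quality $\varepsilon>0$* is a probability measure $G$ on $X$ that, for each $q\in\mathcal Q$, gives mass at least $\varepsilon$ to the $\varepsilon$-differentiating $q$-items. A test has frame $\mathcal Q$ and quality $\varepsilon$ if the empirical distribution of $\theta_1,\dots,\theta_J$ does.

For example, a DINA or DINO test with recurring single-attribute items for all attributes has the frame of all singletons. For a test of recurring differentiating items, the frame consists of the maximal rows of the Q-matrix. Such items may follow an additive model, the Reduced RUM, or the saturated G-DINA model.

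Three special cases will also be considered.

- **R1** Every item depends only on the attributes in some member of the frame.
- **R2** The frame consists of singletons, so every item is a DINA or DINO item.
- **R3** Every item depends on at most $d$ attributes.

Each keeps $X$ compact. When one is assumed, it is also imposed on the candidates of the estimator below.

### 2.3. The Moment Classification Method

For each set $I$ of examinees, define
$$\hat m(I)=\frac1J\sum_{j=1}^J\prod_{i\in I}Y_{ij},\qquad m_G(I)=\int\prod_{i\in I}\theta_i\,dG(\theta).$$
Thus, $\hat m(I)$ is the proportion of items solved by everyone in $I$. Equality of $m_G$ and $m_{G'}$ means that every *multilinear* polynomial, one of degree at most one in each variable, has the same integral under $G$ and $G'$.

Fix a finite family of candidate classrooms. For a candidate $A'$ and an integer $h\ge1$, let $\mathcal M_h(A')$ be the set of all vectors $m_{G'}$, where $G'$ is an item distribution for $A'$ with quality $1/h$ and any frame. These sets increase with $h$. Distances are measured in the maximum norm.

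The method finds the smallest $h\le J$ for which some candidate satisfies
$$\operatorname{dist}\big(\hat m,\mathcal M_h(A')\big)\le J^{-1/3},$$
and it returns such a candidate as $\hat A$. If there is none, the output is arbitrary. The method uses no Q-matrix, frame, quality, or initial classification.

## 3. Consistency Theory of the Classroom Estimator $\hat A$

The theory consists of five lemmas, one proposition, and three theorems. Throughout, $N$ is fixed and primes refer to a competing classroom. The following assumptions are used.

- **A1** The responses $Y_{ij}$ are independent, given the profiles and the items.
- **A2** For all large $J$, the test has frame $\mathcal Q$ and quality $\varepsilon>0$, neither of which depends on $J$.
- **A3** The frame has no *locked triple*. That is, there are no distinct attributes $k_1,k_2,k_3$ such that every member of $\mathcal Q$ containing $k_1$ or $k_2$ contains all three.

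A3 holds if every member of the frame has at most two attributes. It also holds if no two attributes belong to exactly the same members.

Call $(A,\mathcal Q)$ *identified* if $m_G=m_{G'}$ forces $A'$ to be equivalent to $A$. Here $G$ ranges over the item distributions for $A$ with frame $\mathcal Q$, and $G'$ over those for any candidate $A'$ with any frame. Both qualities are arbitrary positive numbers.

**Lemma 1.** *Assume A1 and A2. Suppose $A$ is a candidate and $(A,\mathcal Q)$ is identified. Then, for all sufficiently large $J$,*
$$P(\hat A\text{ is not equivalent to }A)\le 2^{N+1}\exp(-2J^{1/3}). \tag{2}$$

*Proof.* Let $h_0=\lceil1/\varepsilon\rceil$. The probability measures on a compact set that give mass at least $1/h_0$ to each of finitely many closed subsets form a weakly compact set. There are finitely many frames, so each $\mathcal M_{h_0}(A')$ is compact. So is the subset $\mathcal M^*$ of $\mathcal M_{h_0}(A)$ that arises from the frame $\mathcal Q$. By identification, $\mathcal M^*$ has a positive distance $\kappa$ from the union of the sets $\mathcal M_{h_0}(A')$ over the candidates not equivalent to $A$.

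Let $G$ be the empirical distribution of the items. By A1 and A2, $E\hat m=m_G\in\mathcal M^*$. Hoeffding's (1963) inequality states that an average of $J$ independent variables in $[0,1]$ deviates from its mean by at least $t$ with probability at most $2e^{-2Jt^2}$. Hence $\|\hat m-m_G\|\le J^{-1/3}$, except with the probability given in Eq. 2.

On this event, if $J\ge h_0$, the method stops at some $h\le h_0$. Then $m_G$ is within $2J^{-1/3}$ of $\mathcal M_{h_0}(\hat A)$. Once $2J^{-1/3}<\kappa$, this makes $\hat A$ equivalent to $A$. □

Lemma 1 reduces consistency to identification. If $\varepsilon$ is known, the same argument shows that the candidate minimizing $\operatorname{dist}(\hat m,\mathcal M_{h_0}(A'))$ has error probability at most $2^{N+1}e^{-J\kappa^2/2}$.

**Lemma 2.** *Let $\theta^*:\{0,1\}^K\to\mathbb R$, and let $T$ be the set of attributes on which $\theta^*$ depends. There is a multilinear polynomial $f$ in the $2^K$ values of a function $\theta$ such that $f(\theta^*)\ne0$, whereas $f(\theta)=0$ whenever $\theta$ fails to depend on some attribute in $T$.*

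*Proof.* Use induction on $K$. If $T$ is empty, which includes the case $K=0$, take $f=1$.

Otherwise, fix $k\in T$, and write $\theta^0,\theta^1$ for the restrictions of $\theta$ to $\alpha_k=0$ and $\alpha_k=1$. Let $T_0,T_1$ be the sets of attributes on which $\theta^{*0},\theta^{*1}$ depend, so that $T=\{k\}\cup T_0\cup T_1$. By symmetry, assume $|T_0|\ge|T_1|$. Let $f_0$ be the polynomial that the induction hypothesis gives for $\theta^{*0}$. Define $f_1$ as follows.

- If $T_0\ne T_1$, let $f_1$ be the polynomial that the induction hypothesis gives for $\theta^{*1}$. In this case $T_0\not\subseteq T_1$, so $f_0(\theta^{*1})=0$.
- If $T_0=T_1$, choose $\beta$ with $\theta^{*0}(\beta)\ne\theta^{*1}(\beta)$, and put $f_1(x)=x(\beta)-\theta^{*0}(\beta)$. In this case $f_1(\theta^{*0})=0$.

Set
$$f(\theta)=f_0(\theta^0)f_1(\theta^1)-f_0(\theta^1)f_1(\theta^0).$$
This polynomial is multilinear, because $\theta^0$ and $\theta^1$ share no variables. At $\theta^*$, the first product is nonzero and the second is zero.

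If $\theta$ does not depend on $k$, the two products cancel. If it does not depend on some attribute in $T_0$, both factors $f_0$ vanish. If it does not depend on some attribute in $T_1\setminus T_0$, the first case applies and both factors $f_1$ vanish. □

With two examinees per class, the integral of $f^2$ can be estimated without bias. A positive value shows that some items depend on all of $T$, although it does not show which ones.

**Lemma 3.** *Let $A,A'$ have frames $\mathcal Q,\mathcal Q'$, where $\mathcal Q$ satisfies A3. In each classroom, suppose that all mastery combinations occur on the union of any two members of its frame. Let $(\mathcal R,\mathcal R')$ be either $(\mathcal Q,\mathcal Q')$ or $(\mathcal Q_2,\mathcal Q'_2)$. Suppose there is a bijection $q\mapsto q'$ from $\mathcal R$ to $\mathcal R'$ such that*

*(a) $V_q=V'_{q'}$, and*

*(b) some $\xi_q\in V_q$ is strictly increasing both in $\alpha|_q$ and in $\alpha'|_{q'}$.*

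*Then $\{M_k:k\in\bigcup\mathcal R\}=\{M'_l:l\in\bigcup\mathcal R'\}$.*

*Proof.* For a nonempty $\mathcal S\subseteq\mathcal R$, let $C=\bigcap_{q\in\mathcal S}q$. Let $E$ be the set of attributes that belong to all members of $\mathcal S$ and to no other member of $\mathcal R$. Define $C',E'$ from the corresponding members of $\mathcal R'$. It suffices to show, by downward induction on $|\mathcal S|$, that $E$ and $E'$ have the same master sets.

The set $C\setminus E$ is the union of the sets $E$ of the families strictly containing $\mathcal S$. By induction, $C\setminus E$ and $C'\setminus E'$ have the same master sets, and hence the same size and the same cells. By (a) and Eq. 1, $V_C=V'_{C'}$. Thus, the $C$-cells are the $C'$-cells, $|C|=|C'|$, and $|E|=|E'|$.

Pick $q\in\mathcal S$. On each $C$-cell, let $\zeta$ be the unweighted average of the values of $\xi_q$ on the $q$-cells inside it. Both classrooms give the same $\zeta$. By (b), $\zeta$ is strictly increasing in $\alpha|_C$ and in $\alpha'|_{C'}$.

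If $E$ is empty, there is nothing to prove. If $|E|=1$, each $(C\setminus E)$-cell splits into two $C$-cells. In both classrooms, the masters of the remaining attribute occupy the one with the larger value of $\zeta$.

If $E$ contains two attributes $k_1,k_2$, the members of $\mathcal Q$ containing either are exactly those in $\mathcal S$. (When $\mathcal R=\mathcal Q_2$, note that a singleton member cannot lie inside another member.) A3 therefore gives $C=E=\{k_1,k_2\}$. In both classrooms, the cell with the smallest $\zeta$ is $(0,0)$ and the cell with the largest is $(1,1)$. The other two are $(1,0)$ and $(0,1)$ in some order, so the two master sets agree. □

Lemma 3 recovers individual attributes from the cells of the frame. It is the only place where A3 is used.

**Theorem 1.** *Assume A1–A3, and suppose that each of the $2^K$ proficiency classes contains at least four examinees. Let the candidates be all classrooms of $N$ examinees with this property, with any number of attributes. Then Eq. 2 holds for all sufficiently large $J$. Under R1 or R2, "four" may be replaced by "two."*

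*Proof.* By Lemma 1, it suffices to show that $m_G=m_{G'}$ makes $A$ and $A'$ equivalent.

*Step 1: The classes agree.* Let $u,v$ lie in different classes of $A$, and let $u^*,v^*$ be other members of their respective classes. Since the frame covers all attributes,
$$\int(\theta_u-\theta_v)(\theta_{u^*}-\theta_{v^*})\,dG=\int(\theta_u-\theta_v)^2\,dG>0 .$$
The first integrand is multilinear. Its integral under $G'$ would vanish if $u,v$ shared a class in $A'$. By symmetry, the two classrooms have the same classes, and $K'=K$.

Regard $\theta$ from now on as a function on these classes. A power $\theta_c^n$ with $n\le4$ can be written as a product over $n$ distinct members of class $c$. Hence
$$\int F\,dG=\int F\,dG'\quad\text{for every polynomial }F\text{ of degree at most four in each }\theta_c. \tag{3}$$

*Step 2: Two-valued items can be filtered out.* The common mean $\bar\theta=\int\theta\,dG$ is strictly increasing in $\alpha$, because all items are monotone and every attribute enters a positive mass of differentiating items. The same holds for $\alpha'$. So both classrooms have the same top class $\mathbf 1$ and the same bottom class $\mathbf 0$. Define
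$$w(\theta)=\sum_c(\theta_{\mathbf 1}-\theta_c)(\theta_c-\theta_{\mathbf 0}).$$
For a monotone item of either classroom, $w\ge0$, with equality exactly when the item takes at most two values. An item in $X$ with three or more values lies in $V_q$ for some $q\in\mathcal Q_2$, and likewise for $X'$.

*Step 3: The cells of the frames agree.* Let $q\in\mathcal Q_2$, and choose a differentiating $q$-item $\theta^*$ in the support of $G$. View $\theta^*$ as a function of $\alpha'$, and let $T$ and $f$ be as in Lemma 2. Then $wf^2$ is nonnegative on $X$ and positive near $\theta^*$. Its degree in each variable is at most four, so Eq. 3 gives
$$\int wf^2\,dG'=\int wf^2\,dG>0 .$$
Some item in $X'$ therefore takes at least three values and depends on every attribute in $T$. Hence $T\subseteq q'$ for some $q'\in\mathcal Q'_2$, and so $\theta^*\in V'_{q'}$. The level sets of $\theta^*$ are the $q$-cells, which yields $V_q\subseteq V'_{q'}$.

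The same argument with the classrooms exchanged gives $V'_{q'}\subseteq V_r$ for some $r\in\mathcal Q_2$. By Eq. 1, $q\subseteq r$, so $q=r$ and $V_q=V'_{q'}$. By symmetry, $q\mapsto q'$ is a bijection.

*Step 4: The attributes in $U=\bigcup\mathcal Q_2$ agree.* On each $q$-cell, let $\xi_q$ be the unweighted average of $\bar\theta$ over the classes in that cell. This vector is strictly increasing in $\alpha|_q$ and in $\alpha'|_{q'}$. By Lemma 3, $U$ and $U'=\bigcup\mathcal Q'_2$ have the same master sets. In particular, $V_U=V'_{U'}$.

*Step 5: The remaining attributes agree.* Let $k\notin U$, so that $\{k\}\in\mathcal Q$. Suppose there are classes $b,c$ with $\alpha'_b\le\alpha'_c$, but $\alpha_{bk}=1$ and $\alpha_{ck}=0$. Let $e$ be the class that masters only $k$ in $A$, and put
$$t=\theta_b-\theta_c,\qquad\Delta=\theta_{\mathbf 1}-\theta_{\mathbf 0},\qquad F=(\theta_e-\theta_{\mathbf 0})\,t\,(t+\Delta).$$
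In either classroom, items with three or more values lie in $V_U$. They have $\theta_e=\theta_{\mathbf 0}$, and so $F=0$. For all other items, $t\in\{-\Delta,0,\Delta\}$, so
$$t(t+\Delta)=2\Delta^2\,\mathbb 1\{t>0\}. \tag{4}$$
On $X'$, monotonicity gives $t\le0$, so $F=0$. On $X$, $F\ge0$, and $F>0$ for the differentiating $\{k\}$-items. This contradicts Eq. 3.

Together with Step 4, this shows that $\alpha'_b\le\alpha'_c$ implies $\alpha_b\le\alpha_c$. Exchanging the classrooms in Step 5 gives the converse. Thus, $\alpha\mapsto\alpha'$ is an order automorphism of $\{0,1\}^K$. It permutes the unit vectors, and every profile is determined by the unit vectors below it. Hence $A$ and $A'$ are equivalent.

*Two examinees per class.* Step 1 now gives Eq. 3 with degree two in place of four. Under R1, carry out Steps 3 and 4 with $w=1$ and with $\mathcal Q$ in place of $\mathcal Q_2$. Lemma 3 then covers all attributes. Under R2, all items take at most two values. Omit Steps 3 and 4, and use $F=t(t+\Delta)$ in Step 5. □

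The sample size in Theorem 1 does not involve $\varepsilon$. For example, let $K=5$, let items require at most three attributes, and let all ten three-attribute q-vectors recur with differentiating items. Then R1 and A3 hold, and 64 examinees, two per class, suffice.

The next results remove the requirement that all classes be populated. Fix $d\ge2$ and $p>0$. A classroom is *$p$-rich* if, for every set of at most $2d$ attributes, each mastery combination is held by at least $pN$ examinees. This forces $p\le1/2$. Until the end of the proof of Theorem 2, all classrooms are $p$-rich with at most $K$ attributes, all items are monotone and depend on at most $d$ attributes, and
$$N\ge100\,p^{-3}\,d\,(2^d+\log K). \tag{5}$$

The *partition* of an item divides the examinees into the level sets of $\theta$. Write $V_\Pi$ for the vectors that are constant on the blocks of a partition $\Pi$. A classroom has at most $L=K^d2^{d2^d}$ item partitions, and $\log(2L)\le d(2^d+\log K)$. Every block has at least $pN$ members.

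Say that $\Lambda$ *nearly refines* $\Pi$ if it refines $\Pi$ after fewer than $pN/2$ examinees have been deleted. Two facts about item partitions are needed.

- **F1** If $\Lambda$ and $\Pi$ come from the same classroom, and $\Lambda$ refines $\Pi$ after fewer than $pN$ deletions, then $\Lambda$ refines $\Pi$.
- **F2** Given $\Pi$, a classroom has at most one item partition that nearly refines $\Pi$ and has no more blocks than $\Pi$.

F1 holds because every nonempty intersection of a block of $\Lambda$ with a block of $\Pi$ has at least $pN$ members. For F2, note that the deletions remove no block entirely. Such a partition therefore coincides with $\Pi$ after its deletions. Two of them coincide with each other after fewer than $pN$ deletions, and are equal by F1.

**Lemma 4.** *Let $\Pi$ be an item partition, and let $\mathcal L$ be a list of at most $2L$ item partitions, possibly from other classrooms. Suppose that no member of $\mathcal L$ refines $\Pi$ and at most one nearly refines it. Then there is a multilinear polynomial $\varphi$, involving at most $pN/2$ examinees, such that*

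*(a) $\varphi=0$ on $V_\Lambda$ for every $\Lambda\in\mathcal L$, and*

*(b) $\varphi\ge0$ on $V_\Pi$, and $\varphi>0$ at every vector whose partition is $\Pi$.*

*Proof.* Say that a pair $(u,v)$ *cancels* $\Lambda$ if $u$ and $v$ share a block of $\Lambda$ but not of $\Pi$. Disjoint pairs are chosen by greedy covering (see Lovász, 1975). If some member of $\mathcal L$ nearly refines $\Pi$, begin with a pair that cancels it. Such a pair exists because that member does not refine $\Pi$.

Suppose at most $pN/4$ examinees have been used, and let $\Lambda$ be a member not yet cancelled. Divide the unused examinees in each block of $\Lambda$ according to $\Pi$, and mark one largest part. Deleting the used examinees and the unmarked ones makes $\Lambda$ refine $\Pi$. Since $\Lambda$ does not nearly refine $\Pi$, at least $pN/4$ unused examinees are unmarked.

Each block of $\Lambda$ has at least $3pN/4$ unused members, and an unmarked part contains at most half of them. So the number of ordered pairs of unused examinees that cancel $\Lambda$ is at least
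$$\frac{pN}{4}\cdot\frac{3pN}{8}\ge\frac{p^2N^2}{11}.$$
By averaging, some unused pair cancels at least a fraction $p^2/11$ of the remaining members. Choose it and repeat. All members are cancelled after
$$R\le11p^{-2}\log(2L)+2\le12p^{-2}\log(2L)$$
pairs in total. By Eq. 5, $2R\le pN/4$, so the bound on the number of used examinees holds throughout.

For each chosen pair $(u_n,v_n)$, take two fresh examinees $u_n^*,v_n^*$ from the same respective blocks of $\Pi$. This is possible because only $4R\le pN/2$ examinees are needed in all. Put
$$\varphi(\theta)=\prod_{n=1}^R(\theta_{u_n}-\theta_{v_n})(\theta_{u_n^*}-\theta_{v_n^*}).$$
On each $V_\Lambda$, some factor vanishes. On $V_\Pi$, $\varphi$ is the square of a product of differences between distinct blocks. □

Lemma 4 removes the items of all listed partitions exactly, whatever their parameters. For a distribution $G$ of items, consider the partitions that have positive probability. Let $\mathcal F(G)$ be the set of the *finest* ones, those not refined by another. Then $G$-almost every item lies in $V_\Pi$ for some $\Pi\in\mathcal F(G)$. The following proposition needs no frame.

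**Proposition.** *Let $A,A'$ be $p$-rich classrooms with at most $K$ attributes, and assume Eq. 5. Let $G,G'$ be arbitrary distributions on their monotone items that depend on at most $d$ attributes. If $m_G=m_{G'}$, then $\mathcal F(G)=\mathcal F(G')$. Moreover, for each $\Pi$ in this family, $V_\Pi$ has a nonempty open subset $O_\Pi$ whose elements have partition $\Pi$ and are, in both classrooms, monotone items depending on at most $d$ attributes.*

*Proof.* Write $\mathcal F,\mathcal F'$ for the two families, and suppose they differ. In their symmetric difference, choose $\Pi$ with the largest number of blocks; say $\Pi\in\mathcal F$. Put $\mathcal L=(\mathcal F\cup\mathcal F')\setminus\{\Pi\}$.

The other members of $\mathcal F$ do not refine $\Pi$, and by F1 they do not nearly refine it. The members of $\mathcal F'\setminus\mathcal F$ differ from $\Pi$ and have no more blocks, so they do not refine it. By F2, at most one of them nearly refines it. Lemma 4 now gives a multilinear $\varphi$ with $\int\varphi\,dG>0=\int\varphi\,dG'$, a contradiction. Thus, $\mathcal F=\mathcal F'$.

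Next, fix $\Pi\in\mathcal F$ and apply Lemma 4 with $\mathcal L=\mathcal F\setminus\{\Pi\}$. Under both distributions, $\varphi$ is almost surely nonnegative and zero outside $V_\Pi$. Each block contains an examinee $u$ not involved in $\varphi$, and $\varphi\,\theta_u$ is multilinear. Therefore,
$$\xi:=\int\varphi(\theta)\,\theta\,dG=\int\varphi(\theta)\,\theta\,dG'\in V_\Pi .$$

The blocks of $\Pi$ are unions of $q$-cells for some $q$ with $|q|\le d$. By richness, every item of $A$ in $V_\Pi$ is a monotone function of $\alpha|_q$. Take two $q$-cells in different blocks, one with a mastery combination above that of the other. Items with partition $\Pi$ are strictly larger on the upper cell, and they have positive weight in the first integral. So $\xi$ is strictly larger there as well. Consequently, all vectors of $V_\Pi$ near $\xi$ are monotone in $\alpha|_q$. The same argument applies to $A'$.

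Move $\xi$ into $(0,1)^N$ by an increasing affine map of its entries. Let $O_\Pi$ consist of the nearby vectors of $V_\Pi$ with distinct values on distinct blocks. □

**Theorem 2.** *Assume A1–A3 and R3. Suppose the classroom is $p$-rich with at most $K$ attributes and $N$ satisfies Eq. 5. Let the candidates be all such classrooms of $N$ examinees. Then Eq. 2 holds for all sufficiently large $J$.*

*Proof.* Suppose $m_G=m_{G'}$, and let $\mathcal F$ be the common family of the proposition. Its members with three or more blocks are exactly the partitions into $q$-cells with $q\in\mathcal Q_2$. They are also exactly the partitions into $q'$-cells with $q'\in\mathcal Q'_2$. For such a partition $\Pi$, any element of $O_\Pi$ serves as $\xi_q$ in Lemma 3. Hence $U=\bigcup\mathcal Q_2$ and $U'=\bigcup\mathcal Q'_2$ have the same master sets.

Within one classroom, two monotone items with the same two-block partition take their higher value on the same block. This is the block of an examinee who masters the attributes of both items. Because $O_\Pi$ is nonempty, this *upper block* is the same in $A$ and $A'$ for every two-block $\Pi\in\mathcal F$.

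Let $\mathcal H$ consist of these upper blocks and the sets $M_k$ with $k\in U$. The family $\mathcal H$ is the same for both classrooms, and it has two properties in each.

- It contains every master set. If $k\notin U$, then $\{k\}\in\mathcal Q$, and the partition into $\{k\}$-cells is finest by Eq. 1.
- Each of its members is an intersection or a union of at most $d$ master sets. A finest two-block partition must come from a DINA, DINO, or single-attribute item.

Fix an attribute $k$ of $A$. By these properties, $M_k$ is an intersection or a union of master sets $M'_{l_1},\dots,M'_{l_n}$ of $A'$, with $n\le d$. Consider an intersection, and suppose that every $M'_{l_a}$ strictly contains $M_k$.

Each $M'_{l_a}$ belongs to $\mathcal H$, so it is an intersection or a union of master sets of $A$. By richness, an intersection of master sets cannot strictly contain $M_k$. So $M'_{l_a}$ is a union, and it contains $M_{k_a}$ for some $k_a\ne k$. Since $n+1\le2d$, some examinee masters $k_1,\dots,k_n$ but not $k$. This examinee lies in every $M'_{l_a}$ but not in $M_k$, a contradiction.

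The case of a union follows by taking complements. Thus, every master set of $A$ is a master set of $A'$, and conversely by symmetry. Distinct attributes have distinct master sets, so the classrooms are equivalent. Lemma 1 completes the proof. □

Comment: Let $K\ge2d$, and let examinees be drawn independently from a population in which every mastery combination on $2d$ attributes has probability at least $2p$. The attributes may be dependent. By the Chernoff bound, the classroom fails to be $p$-rich with probability at most $(2K)^{2d}e^{-pN/4}$. For fixed $d$ and $p$, a random sample of size $O(\log K)$ therefore suffices with high probability. The order in $K$ cannot be lowered, because $K$ distinct master sets require $N\ge\log_2K$.

It remains to show that A3 cannot be dropped.

**Lemma 5.** *Let $W_1,\dots,W_n$ be subspaces of $\mathbb R^N$, and let $O_a\subseteq[0,1]^N$ be a nonempty open subset of $W_a$ for each $a$. Let $\Theta,\Theta'$ be nonempty finite subsets of $[0,1]^N\cap\bigcup_aW_a$. Then there are finitely supported distributions $G$ on $\Theta\cup\bigcup_aO_a$ and $G'$ on $\Theta'\cup\bigcup_aO_a$ with $m_G=m_{G'}$, which give positive mass to every point of $\Theta$ and $\Theta'$, respectively.*

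*Proof.* Let $v(\theta)=(\prod_{i\in I}\theta_i)_I$. A linear functional that vanishes on $v(O_a)$ defines a polynomial that vanishes on $O_a$, and hence on $W_a$. So $v(W_a)$ lies in the span of $v(O_a)$. Therefore,
$$\sum_{\theta\in\Theta}v(\theta)-\sum_{\theta\in\Theta'}v(\theta)=\sum_\xi c_\xi\,v(\xi)$$
for finitely many $\xi\in\bigcup_aO_a$. Rearranging gives
$$\sum_{\theta\in\Theta}v(\theta)+\sum_{c_\xi<0}|c_\xi|\,v(\xi)=\sum_{\theta\in\Theta'}v(\theta)+\sum_{c_\xi>0}c_\xi\,v(\xi).$$
The coordinate $I=\emptyset$ shows that both sides have the same total weight. Dividing by it yields $G$ and $G'$. □

**Theorem 3.** *Assume A1. Let $\mathcal Q$ be a frame with a locked triple, and let $A$ be a classroom of any size in which all $2^K$ classes occur. Then there are $\varepsilon>0$ and a nonequivalent classroom $A'$ with the same classes such that no estimator is consistent, up to equivalence, for both classrooms on all sequences of tests with frame $\mathcal Q$ and quality $\varepsilon$. This remains true if the tests must contain, for every attribute, at least $\varepsilon J$ single-attribute items with $g=s=0.2$.*

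*Proof.* Let $k_1,k_2,k_3$ be locked. Obtain $A'$ by exchanging the entries for $k_1$ and $k_2$ in the profile of every master of $k_3$. This permutes the class labels. Column $k_1$ of $A'$ depends on three attributes of $A$, so the classrooms are not equivalent.

Each $q\in\mathcal Q$ contains either all three attributes or neither of $k_1,k_2$. Hence $V_q=V'_q$, and the number $n_q(i)$ of attributes in $q$ mastered by examinee $i$ is the same in both classrooms. Let $O_q$ consist of the vectors of $V_q$ that take distinct values on distinct cells and lie close to
$$\Big(\frac{1+n_q(i)}{2+|q|}\Big)_{i=1}^N .$$
These vectors are differentiating $q$-items in both classrooms.

Let $\Theta$ contain one point of each $O_q$ and the $K$ single-attribute items of $A$ with $g=s=0.2$. Define $\Theta'$ likewise for $A'$. Both sets lie in $\bigcup_{q\in\mathcal Q}V_q$, because the frame covers the attributes. Lemma 5 gives item distributions $G,G'$ with frame $\mathcal Q$ and $m_G=m_{G'}$.

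Draw items independently from $G$ for $A$, and from $G'$ for $A'$. For a small enough $\varepsilon$, the strong law of large numbers shows that, almost surely, the first $J$ items meet the stated requirements for all large $J$. The product moments determine the distribution of the $N$ responses to one item. So the response matrices have the same distribution in the two experiments, for every $J$. By dominated convergence, a consistent estimator would be equivalent both to $A$ and to $A'$ with probability tending to one, which is impossible. □

Theorems 1 and 3 give a dichotomy for classrooms in which all classes occur. For a given frame, either four examinees per class suffice at every quality, or no finite number does. When single-attribute items are present, the failure is due to the finite sample. If the vectors $\theta_j$ were known, they would reveal the order of the profiles and hence the attributes.

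Comment: Lemma 5 also applies to the subspaces $V_\Pi$ and the sets $O_\Pi$ of the proposition, after every examinee has been replaced by any finite number of copies. Take one item for each partition of positive probability to form $\Theta$ and $\Theta'$. The result is a new pair of distributions with equal moments and with the same item partitions as $G$ and $G'$. Thus, even without a frame, an ambiguity between two test designs that survives in the setting of the proposition survives any finite replication of the sample, for suitable item parameters.

## 4. Discussion and Conclusion

For tests whose frame has no locked triple, a fixed sample can be classified consistently without a Q-matrix, calibrated items, or an initial classification. Four examinees in each class suffice. When items require few attributes and the classroom is rich, a number logarithmic in $K$ suffices. Neither sample size depends on item quality, because the polynomials used in the proofs vanish exactly on the items that they are meant to exclude. Any remaining signal, however small, is detected by a long enough test. Three topics remain.

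First, the attributes are recovered without names. When all classes occur, a fallible Q-matrix with entries $\tilde q_{jk}$ can supply them. Let $\hat e_{jk}$ be the average class mean on item $j$ among classes that master the recovered attribute $k$, minus the average among classes that do not. Choose the permutation $\pi$ that maximizes $\sum_{j,k}\tilde q_{j\pi(k)}\hat e_{jk}$. By Hoeffding's inequality, this choice is consistent whenever the correct naming maximizes the expected criterion by a margin proportional to $J$. Under the assumptions of Theorem 1, errors in the Q-matrix therefore need affect nothing but the names. This does not prove that the GNPC algorithm itself is robust.

Second, the theorems are statements about long tests. The required length depends on the quality and has not been bounded explicitly. The constant in Eq. 5 is far too large for a real classroom, so Theorem 2 describes the growth in $K$, whereas Theorem 1 gives the small numbers. The general estimator is an exhaustive search. For DINA and DINO tests, however, the proof of Theorem 1 gives a direct procedure: Step 1 finds the classes, mean scores find the top and bottom classes, and thresholding unbiased estimates of the test average of Eq. 4 finds the order of the profiles.

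Third, the results exclude attribute hierarchies, and it is not claimed that four, or two, is the smallest possible class size. An efficient algorithm for general frames and an extension to hierarchies are open.
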